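# Computing Canonical Bases of Modules of Multivariate Relations at Arbitrary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reduced Gröbner basis of the vanishing ideal of $D$ points of $\mathbb K^r$, and more generally of the module of vectors $p\in\mathbb K[x_1,\dots,x_r]^m$ satisfying $D\ge m$ conditions $p(\xi_q)f_q=0$. The points have coordinates in $\mathbb K$ and carry no conditions on derivatives; their position is arbitrary. For fixed $r$ and any fixed monomial order (term over position if $m>1$), we give a Las Vegas algorithm using $\tilde O(t^{\omega-1}D)$ expected operations in $\mathbb K$. Here $t=m^{1/r}D^{1-1/r}$ and $\omega$ is the exponent of matrix multiplication. The output can have size $\Theta(tD)$.

For ideals the cost is $\tilde O(D^{\omega-(\omega-1)/r})$, whereas the previous general bound was $\tilde O(D^\omega)$. It is $O(D^{1.69})$ in the plane and $O(D^{1.92})$ in three-dimensional space, and in these two cases it holds uniformly over all monomial orders.

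**Keywords.** Gröbner basis; ideal of points; multivariate interpolation; syzygy module; displacement rank.

## 1 Introduction

Let $\mathbb K$ be a field and $R=\mathbb K[x_1,\dots,x_r]$, where $r$ is a constant. We denote by $\omega$ a feasible exponent for matrix multiplication over $\mathbb K$; one may take $\omega<2.38$. The notation $\tilde O(\cdot)$ hides polylogarithmic factors.

**Multivariate relations.** Take points $\xi_1,\dots,\xi_D\in\mathbb K^r$, possibly repeated, and a matrix $F\in\mathbb K^{m\times D}$ with columns $f_1,\dots,f_D$. We study the kernel $\mathcal R$ of
$$\varphi:R^m\to\mathbb K^{D},\qquad p\mapsto\big(p(\xi_1)f_1,\dots,p(\xi_D)f_D\big).$$
Elements of $R^m$ and $\mathbb K^D$ are row vectors. If $\Delta_i$ is the diagonal matrix of the $i$th coordinates of the points, then $\varphi(x_ip)=\varphi(p)\Delta_i$. Thus $\mathcal R$ is the module of relations between the rows of $F$. Special cases include the following.

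- *Ideals of points* [18, 16]: take $m=1$ and $F=[1\cdots1]$.
- *Rational interpolants* for values $v_q$: take $m=2$ and $f_q=(v_q,-1)^{\mathsf T}$.
- *Univariate multipoint Padé approximants* with simple nodes: take $r=1$.

For $r=1$, canonical bases of relations are computed in $\tilde O(m^{\omega-1}D)$ operations [12]. Neiger and Vu [23] obtained this bound modulo any Hermite form of dimension $O(m)$. It equals the size $mD$ of the basis times $m^{\omega-2}$. Our aim is a bound of the same shape in several variables.

**Canonical bases.** Let $\prec$ be a monomial order on $R$. We extend it to $R^m$ by setting $\mu e_i\prec\nu e_j$ if $\mu\prec\nu$, or if $\mu=\nu$ and $i<j$. A monomial is *standard* if it is not the leading monomial of a relation. The set $S$ of standard monomials is the *staircase*, and $\varphi$ maps it to a basis of $\varphi(R^m)$. The *corners* of $S$ are the monomials outside $S$ that are minimal for divisibility. For each corner $\mu$, the reduced Gröbner basis contains the unique relation $\mu-\sum_{\nu\in S}c_\nu\nu$.

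> **Problem 1: Relations at points**
>
> *Input:* points $\xi_1,\dots,\xi_D\in\mathbb K^r$ and a matrix $F\in\mathbb K^{m\times D}$, with $m\le D$.
>
> *Output:* the reduced $\prec$-Gröbner basis of $\mathcal R$.

**Relations at arbitrary points.** Our main result makes no genericity assumption on the points, on $F$, or on the staircase.

**Theorem 1.1.** *Fix $r$ and a monomial order $\prec$ on $R$, and let $t=m^{1/r}D^{1-1/r}$. There is a Las Vegas algorithm which solves Problem 1 in an expected number of*
$$\tilde O(t^{\omega-1}D)$$
*operations in $\mathbb K$. Within the same bound, given at most $t$ vectors of $\varphi(R^m)$, it computes their preimages supported on $S$. The implied constant depends on $r$ and $\prec$.*

The basis has $O(t)$ elements, so its dense representation has size $O(tD)$. This size is attained for $m=1$, a degree order, and $\binom{d+r-1}{r}$ points in general position. Hence the bound is optimal up to logarithmic factors if $\omega=2$. For a degree order, the preimages in the theorem are interpolants of minimal degree.

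The algorithms of Möller and Buchberger [18] and of Marinari, Möller and Mora [16] have cost bounds cubic in $D$. To our knowledge, the best previous bound for arbitrary points and orders is $O(mD^{\omega-1}+rD^\omega\log D)$, due to Neiger and Schost [22, Thm. 1.7], who allow any commuting matrices in place of the $\Delta_i$.

Smaller bounds were known in special situations. When the monomial support is prescribed and lies on few lines parallel to one axis, structured linear algebra applies [7, 10]; this covers points in general position. Naldi and Neiger [20] improve on $D^\omega$ for bivariate Padé approximation, and identify rational interpolation as a case where their analysis meets difficulties. Berthomieu, Neiger and Safey El Din [4] obtain a bound of the form $\tilde O(t^{\omega-1}D)$ for the change of order, under shape and stability assumptions. For generic points, interpolation is quasi-linear after precomputation [11, 21]. Mohapatra [17] studies interpolation with bounded individual degrees at arbitrary points, in near-quadratic time.

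The difficulty is that a staircase can have long arms along several axes. For points on the curve $x_1^2x_2^2=x_1^3+x_2^3$ and a degree order, it has two arms of length about $D/4$. Viewing the problem over either $\mathbb K[x_1]$ or $\mathbb K[x_2]$ then gives matrices of dimension $\Theta(D)$. A generic change of coordinates removes this feature, but it also changes the basis to be computed.

We keep each arm with its own variable, so that the evaluation matrix becomes a stack of $r$ Vandermonde-like matrices for $r$ different operators. We eliminate by divide and conquer, as in [19, 5], and show that all $r$ structures survive in the Schur complements if the monomials are cut at suitable places. Before each recursive call we must also discard most of the points, without yet knowing which are pivots. For this we enclose the relevant row space in a slightly larger univariate Krylov space, to which the algorithms of [23] apply.

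**Degree orders.** For orders refining the total degree, the cost adapts to the Hilbert function.

**Theorem 1.2.** *Fix $r$, assume that $\prec$ refines the total degree, and let $h$ be the largest number of standard monomials of any one degree. There is a Las Vegas algorithm which solves Problem 1 in $\tilde O((m+h)^{\omega-1}D)$ expected operations, without being given $h$.*

For example, the ideal of $D$ points lying on any plane curve of degree $\delta$ has $h\le\delta$. The cost is then quasi-linear for bounded $\delta$.

**Orders given as input.** For ideals, we also bound the cost independently of the order.

**Theorem 1.3.** *Fix $r$, let $m=1$, and let $\prec$ be part of the input. There is a Las Vegas algorithm which solves Problem 1 in $\tilde O(D^{\omega-(\omega-1)/r})$ expected operations if $r\le3$, and in $\tilde O(D^{\omega-(\omega-1)/(2r)})$ expected operations if $r\ge4$.*

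Our proofs need the $\Delta_i$ to be diagonal. They do not cover conditions on derivatives, or the change of order for an ideal given by a Gröbner basis.

**Computational model.** We count arithmetic operations and equality tests in $\mathbb K$. Comparisons of monomials and of their weights are not counted. Random elements are drawn from a finite set $\Omega\subseteq\mathbb K$ whose size is a large enough polynomial in $D$. *With high probability* means with failure probability at most $D^{O(1)}/|\Omega|$. If $\mathbb K$ is too small, we work in an extension of degree $O(\log D)$, which changes neither the output nor the bounds.

Equal elements in a list can be grouped in quasi-linear time in this model. Indeed, to merge two lists without repetitions, evaluate on the second list the vanishing polynomial of the first, and the polynomials interpolating the binary digits of the positions in the first.

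**Outline.** Section 2 describes the cuts that preserve the structure. Section 3 gives the matrix subroutines, and Section 4 constructs the cuts. The main algorithm and the proofs of the theorems are in Section 5.

## 2 Preliminaries on staircases and residuals

**Lines.** A *lower set* is a finite set of monomials of $R^m$ closed under division. A *line in direction $i$* is a set $\{x_i^k\mu:k\ge0\}$ with $x_i\nmid\mu$.

**Lemma 2.1.** *Let $H$ be a lower set with at most $N$ elements, where $N\ge m$. Put $L=\lceil(N/m)^{1/r}\rceil$ and $T=mL^{r-1}$. For each $i$, the elements of $H$ divisible by $x_i^L$ lie on at most $T$ lines in direction $i$. The whole of $H$ lies on at most $(r+1)T$ lines. Hence an antichain of $H$ for divisibility has at most $(r+1)T$ elements.*

*Proof.* A line in direction $i$ through an element of $H$ divisible by $x_i^L$ contains more than $L$ elements of $H$, and $N/L\le T$. The monomials with all exponents less than $L$ lie on $T$ lines in direction 1. An antichain meets each line at most once. ∎

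The staircase together with its corners is a lower set of size $O(D)$, so there are $O(t)$ corners. Bounds of this type go back to Berman [3].

**Cuts and defects.** A lower set $H=\{\mu_1\prec\dots\prec\mu_N\}$ is *complete* if it contains every standard monomial $\nu\preceq\mu_N$. For each *cut* $c\in\{0,\dots,N\}$, put
$$V_c=\operatorname{span}\big(\varphi(\mu_1),\dots,\varphi(\mu_c)\big).$$
The image of any monomial $\mu$ is a combination of images of standard monomials $\nu\preceq\mu$. So, when $H$ is complete, the images of the standard monomials $\nu\preceq\mu_c$ form a basis of $V_c$. Moreover, $\mu_c$ is standard exactly when $\varphi(\mu_c)\notin V_{c-1}$.

The *$\Delta$-defect* of a subspace $U$ is $\operatorname{def}_\Delta(U)=\dim(U+U\Delta)-\dim U$. It is also the codimension in $U$ of $\{u\in U:u\Delta\in U\}$. By the preceding paragraph,
$$\operatorname{def}_{\Delta_i}(V_c)\le\#\{\nu\in S:\ \mu_c\prec\nu\preceq x_i\mu_c\}.\tag{1}$$

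**Definition 2.2.** Let $H$ be complete and $\tau\ge1$. An interval $J=(a,b]=\{\mu_{a+1},\dots,\mu_b\}$ is *$\tau$-structured* for $I\subseteq\{1,\dots,r\}$ if

- both $V_a$ and $V_b$ have $\Delta_i$-defect at most $\tau$ for all $i\in I$, and
- $J$ lies on at most $\tau$ lines whose directions are in $I$.

A *$\tau$-tree* is a binary tree of intervals with root $H$, in which each internal node is partitioned by its two children. Leaves have at most $\tau$ elements. Each internal node has more than $\tau$ elements, is $\tau$-structured, and is given with its set $I$ and its lines.

In Section 4 we build trees down to singletons. It is understood that they are then pruned at the nodes of size at most $\tau$.

**Residuals.** A set $Q$ of indices *determines* a subspace $U$ if the restriction $U\to\mathbb K^Q$ is injective. It is a *pivot set* of $U$ if this map is bijective; the matrix of the inverse map is then the *extension matrix*. The *fibres* of a diagonal matrix are the maximal sets of indices on which its diagonal is constant. We write $Z$ for the square matrix, of the appropriate size, with ones on the subdiagonal and zeros elsewhere.

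Let $P_a$ be a pivot set of $V_a$, and let $O_a$ be the space of vectors that vanish on $P_a$. Then $\mathbb K^D=V_a\oplus O_a$, and $O_a$ is invariant under every $\Delta_i$. Let $\pi_a$ be the projection onto $O_a$ along $V_a$. The *residual* of $J=(a,b]$ is the matrix $E_J$ with rows $\pi_a(\varphi(\mu))$ for $\mu\in J$. Its row space is
$$U_J=V_b\cap O_a,$$
and its row rank profile is $S\cap J$.

A line meets $J$ in a run of consecutive monomials. If $J$ is $\tau$-structured and $i\in I$, let $E_J^{(i)}$ consist of the rows of $E_J$ on the given lines in direction $i$, listed line after line and by increasing exponent. Each row of $E_J$ occurs in some $E_J^{(i)}$.

**Lemma 2.3.** *Let $J$ be $\tau$-structured for $I$, and put $\alpha=2r\tau$. Let $\Delta=\sum_{i\in I}\lambda_i\Delta_i$, and assume that each $\Delta_i$ with $i\in I$ is constant on the fibres of $\Delta$.*

1. *For $i\in I$, the matrix $E_J^{(i)}-ZE_J^{(i)}\Delta_i$ has rank at most $2\tau$.*
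2. *We have $\operatorname{def}_\Delta(U_J)\le\alpha$, and the restriction of $U_J$ to any fibre of $\Delta$ has dimension at most $\alpha$.*
3. *Let $P$ be a pivot set of $U_J$, with extension matrix $C$. Then $P$ meets each fibre in at most $\alpha$ indices, and $\Delta_PC-C\Delta$ has rank at most $\alpha$, where $\Delta_P$ is the restriction of $\Delta$ to $P$.*

*Proof.* (1) Since $O_a$ is invariant, every vector $v$ satisfies
$$\pi_a(v\Delta_i)-\pi_a(v)\Delta_i=\pi_a\big((v-\pi_a(v))\Delta_i\big)\in\pi_a(V_a\Delta_i).$$
The space on the right has dimension $\operatorname{def}_{\Delta_i}(V_a)\le\tau$. Taking $v=\varphi(\mu)$, we see that it contains every row of $E_J^{(i)}-ZE_J^{(i)}\Delta_i$, except possibly the at most $\tau$ rows that start a run.

(2) The vectors $u\in U_J$ with $u\Delta_i\in V_b$ for all $i\in I$ form a subspace of codimension at most $r\tau$. For them, $u\Delta\in V_b\cap O_a=U_J$. On a fibre of $\Delta$, the matrix $\Delta_i$ is a scalar $\delta$, and $\mathrm{Id}-\delta Z$ is invertible. By (1), the columns of $E_J^{(i)}$ in this fibre therefore have rank at most $2\tau$. Summing over $i$ gives the bound.

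(3) The coordinates in $P$ are independent on $U_J$, so the first assertion follows from (2). If $u=yC$ satisfies $u\Delta\in U_J$, then $u\Delta$ is the extension of its restriction $y\Delta_P$. Thus $y(\Delta_PC-C\Delta)=0$ for all $y$ in a subspace of codimension at most $\alpha$. ∎

These bounds on ranks, defects and dimensions persist after restriction to any set of columns.

## 3 Computing with Vandermonde-like matrices

Fix $\tau$. A *program* for a matrix $A$ is a procedure that multiplies $A$ by $\tau$ vectors, on either side. Its *cost* is the number of operations of one call. Programs for sums, products and submatrices are obtained by composition.

All dimensions below, including $\tau$, are in $\tilde O(D)$. We write
$$\Gamma(n)=\tau^{\omega-1}(n+\tau)\log^{\kappa}(2D),$$
where the constant $\kappa$ is large enough for the bounds of this section. The parameter $\alpha$ always satisfies $\tau\le\alpha\in O(\tau)$.

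### 3.1 Products with repeated nodes

We use the following result on Toeplitz-like matrices ([7], [6, Thm. 1]). *If $B\in\mathbb K^{n\times n'}$ is given by a factorization $B-ZBZ^{\mathsf T}=GW$, where $G$ has $O(\tau)$ columns, then $B$ has a deterministic program of cost $O(\Gamma(n+n'))$.*

The corresponding statement for Vandermonde-like matrices assumes distinct nodes. We remove this assumption by grouping the nodes, much as in [13].

Suppose that the fibres of $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$ have at most $\alpha$ elements. List the indices fibre after fibre and deal them cyclically into $\alpha$ *groups*, discarding empty groups. Each group $g$ has at most $\lceil n/\alpha\rceil$ indices, with distinct nodes. Define the $n\times n$ matrix $K_\Delta$ as follows. Its rows are indexed, in lexicographic order, by the pairs $(g,k)$ with $0\le k<|g|$. Row $(g,k)$ has entries $\delta_q^k$ for $q\in g$ and zeros elsewhere.

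**Lemma 3.1.** *The matrix $K_\Delta$ is invertible, and both it and its inverse have programs of cost $O(\Gamma(n))$. The matrix $K_\Delta-ZK_\Delta\Delta$ has at most $\alpha$ nonzero rows, namely the rows $(g,0)$. Row $(g,0)$ is supported on $g$ and the preceding group.*

*Proof.* Up to a permutation of columns, $K_\Delta$ is block diagonal with invertible Vandermonde blocks. Evaluation, interpolation and their transposes take quasi-linear time [8]. The assertions about rows follow from the definition. ∎

**Proposition 3.2.** *Let $A\in\mathbb K^{n\times n'}$ satisfy $A-ZA\Delta=GW$, where $\Delta$ is diagonal and $G$ has $\alpha$ columns. From $G$, $W$ and $\Delta$, one can build a program for $A$ of cost $O(\Gamma(n+n'))$, deterministically and within the same bound.*

*Proof.* Identify columns of length $n$ with polynomials in $z$ modulo $z^n$. Then $G$ becomes a row $G(z)$ of $\alpha$ polynomials, and column $q$ of $A$ is
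$$G(z)\,W_{*,q}/(1-\delta_qz)\bmod z^n.\tag{2}$$
Within a fibre, the columns of $A$ thus satisfy every linear relation that holds between those of $W$. In each fibre of size greater than $\alpha$, choose a column basis of $W$ and express the other columns in it. This takes $O(\Gamma(n'))$ operations, and writes $A$ as a submatrix of itself times a block diagonal matrix with a program of that cost. We may therefore assume that all fibres have at most $\alpha$ elements.

Next, suppose that for each group $g$ we are given a column vector $u_g$ supported on $g$. We claim that all products $Au_g$ can be computed in $O(\Gamma(n+n'))$ operations. By (2),
$$Au_g=G(z)N_g(z)\Big/\prod_{q\in g}(1-\delta_qz)\bmod z^n,$$
where $N_g$ is a column of $\alpha$ polynomials of degree less than $\lceil n'/\alpha\rceil$. The $N_g$ are obtained by fast summation of fractions. After cutting $G(z)$ into $\alpha$ slices, all products $G(z)N_g(z)$ come from one product of $\alpha\times\alpha$ matrices of degree $O(1+(n+n')/\alpha)$. At most $\alpha$ series divisions complete the computation.

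Put $K=K_\Delta$ and $X=AK^{\mathsf T}$. Then
$$ZX-XZ^{\mathsf T}=ZA\,(K-ZK\Delta)^{\mathsf T}-GWK^{\mathsf T}Z^{\mathsf T}.$$
By Lemma 3.1 and two uses of the claim, we can factor the right-hand side with inner dimension at most $2\alpha$. Let $\Pi$ be the reversal matrix and $B=X\Pi$. Then $ZB-BZ=(ZX-XZ^{\mathsf T})\Pi$, and
$$B-ZBZ^{\mathsf T}=B(\mathrm{Id}-ZZ^{\mathsf T})-(ZB-BZ)Z^{\mathsf T}.$$
The first term involves only the last column of $X$, which the claim also provides. Hence $B$ has a program of the stated cost, and so does $A=B\Pi K^{-\mathsf T}$. ∎

### 3.2 Compression

The next result replaces a program by one whose cost depends only on the dimensions.

**Proposition 3.3.** *Suppose that $A\in\mathbb K^{n\times n'}$ is given by a program of cost $\gamma$, and that $A-ZA\Delta$ has rank at most $\alpha$ for a given diagonal $\Delta$. In $O(\gamma+\Gamma(n+n'))$ operations, one obtains with high probability a program for $A$ of cost $O(\Gamma(n+n'))$.*

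*Proof.* Let $B=A-ZA\Delta$. Draw $Y\in\Omega^{\alpha\times n}$ and $Y'\in\Omega^{n'\times\alpha}$, and compute $YB$, $BY'$ and $YBY'$. By the Schwartz–Zippel lemma [25], $YBY'$ has the same rank as $B$, except with probability at most $2\alpha/|\Omega|$. Choose rows $Y_0$ of $Y$ and columns $Y_0'$ of $Y'$ giving a maximal nonsingular submatrix of $YBY'$. Then $B=(BY_0')(Y_0BY_0')^{-1}(Y_0B)$, and Proposition 3.2 applies. ∎

### 3.3 Selecting columns

We now find a small set of columns that determines a subspace, given only the ability to sample from it. The decomposition into chains used below is classical in control theory [9].

**Lemma 3.4.** *Let $U$ be the row space of a matrix $E$ with $n$ rows, and let $\Delta$ be diagonal. Assume that $\operatorname{def}_\Delta(U)\le\alpha$, and that the restriction of $U$ to each fibre has dimension at most $\alpha$. Put $s=5\alpha$ and $d=\lceil n/\alpha\rceil$. If $y_1,\dots,y_s$ are random combinations of the rows of $E$, then with high probability*
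$$U\subseteq\operatorname{span}\{y_j\Delta^k:\ 1\le j\le s,\ 0\le k<d\}.$$

*Proof.* A *chain* is a sequence $u,u\Delta,\dots,u\Delta^{e-1}$. We first show that $U$ has a basis made of at most $2\alpha$ chains.

The spaces $U_k=\{u:u,u\Delta,\dots,u\Delta^k\in U\}$ decrease to an invariant subspace $U_\infty$. Multiplication by $\Delta$ induces injections $U_{k+1}/U_{k+2}\to U_k/U_{k+1}$. Choose bases of these quotients for decreasing $k$, each time completing the image of the previous basis. This gives a basis of $U$ modulo $U_\infty$ made of $\dim(U_0/U_1)\le\alpha$ chains. The space $U_\infty$ is the sum of its eigenspaces, each of dimension at most $\alpha$. It is therefore a direct sum of at most $\alpha$ cyclic subspaces, each of which has a chain as a basis.

In each chain, select the elements at positions $0,d,2d,\dots$ and the last element. This selects at most $n/d+4\alpha\le s$ vectors of $U$. Their multiples by $\Delta^k$ for $k<d$ span $U^+=\sum_{k<d}U\Delta^k$.

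For any choice of the $y_j$ in $U$, the vectors $y_j\Delta^k$ lie in $U^+$. We have just seen that some choice makes them span $U^+$. So one of their minors of order $\dim U^+$ is a nonzero polynomial, of degree at most $sd$, in the random coefficients. We conclude by the Schwartz–Zippel lemma. ∎

For a matrix $Y$ with rows $y_1,\dots,y_s$ and $p\in\mathbb K[z]^s$, write $p\cdot Y=\sum_jy_jp_j(\Delta)$. For a shift $\sigma\in\mathbb Z^s$, let $\operatorname{rdeg}_\sigma(p)=\max_j(\deg p_j+\sigma_j)$ and
$$\mathcal K(Y,\sigma)=\{p\cdot Y:\operatorname{rdeg}_\sigma(p)<0\}.$$
The span in Lemma 3.4 is $\mathcal K(Y,(-d,\dots,-d))$. We find a pivot set of it by the recursion of [2, 13], using the following results of Neiger and Vu [23, Thm. 1.2, Cor. 2.4, Prop. 3.6].

*Let $\mathbf M$ be a univariate Hermite form of dimension at most $s$ and determinant degree $n$, with $s\in O(n)$. Let $\mathbf F$ have $s$ rows and be reduced modulo $\mathbf M$. For any $\sigma$, the $\sigma$-Popov basis of $\{p:p\mathbf F=0\bmod\mathbf M\}$ is computed in $\tilde O(s^{\omega-1}n)$ operations, and its column degrees sum to at most $n$. The same cost suffices to compute $\mathbf B\mathbf F\bmod\mathbf M$, for any $s\times s$ matrix $\mathbf B$ whose column degrees sum to $O(n)$.*

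Below, $A[Q]$ denotes the columns of $A$ in $Q$, and $A[J,Q]$ the submatrix with rows $J$ and columns $Q$.

> **Algorithm 1: KrylovPivots**
>
> *Input:* $Y\in\mathbb K^{s\times n}$, a diagonal $\Delta$ with fibres of size at most $s$, and $\sigma\in\mathbb Z^s$.
>
> *Output:* a pivot set of $\mathcal K(Y,\sigma)$.
>
> 1. If $n\le s$, compute a basis of $\mathcal K(Y,\sigma)$ and return its column rank profile.
> 2. Split the columns into halves $Q_1$ and $Q_2$.
> 3. $P_1\leftarrow$ KrylovPivots$(Y[Q_1],\Delta_{Q_1},\sigma)$.
> 4. $\mathbf B\leftarrow$ the $\sigma$-Popov basis of $\{p:p\cdot Y[Q_1]=0\}$.
> 5. $P_2\leftarrow$ KrylovPivots$(\mathbf B\cdot Y[Q_2],\Delta_{Q_2},\operatorname{rdeg}_\sigma(\mathbf B))$.
> 6. Return $P_1\cup P_2$.

**Proposition 3.5.** *Algorithm 1 is correct. For $s=5\alpha$, it uses $O(\Gamma(n))$ operations.*

*Proof.* Let $\sigma'=\operatorname{rdeg}_\sigma(\mathbf B)$. The predictable degree property [14, Thm. 6.3-13] gives $\operatorname{rdeg}_\sigma(p\mathbf B)=\operatorname{rdeg}_{\sigma'}(p)$. Hence the space treated at Step 5 consists of the restrictions to $Q_2$ of the elements of $\mathcal K(Y,\sigma)$ that vanish on $Q_1$. An element vanishing on $P_1$ vanishes on $Q_1$, and if it also vanishes on $P_2$ it is zero. The dimensions of the two spaces add up to that of $\mathcal K(Y,\sigma)$, so $P_1\cup P_2$ is a pivot set.

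Deal the columns of each half into $s$ groups as in Section 3.1, and interpolate on each group. Steps 4 and 5 then require a relation basis and a modular product for diagonal moduli. These cost $\tilde O(s^{\omega-1}n)$ by the results just quoted.

At Step 1, the space is spanned by $s$ chains, which may be truncated to length $n$. Cut each chain into pieces whose lengths are distinct powers of two. The span of the pieces of length $2^e$ is obtained from their first vectors by $e$ doublings $U\leftarrow U+U\Delta^{2^i}$, as in [15]. So Step 1 costs $\tilde O(s^\omega)$. Summing over the recursion gives the bound. ∎

**Corollary 3.6.** *Under the assumptions of Lemma 3.4, let $E\in\mathbb K^{n\times n'}$ be given by a program of cost $\gamma$. In $O(\gamma+\Gamma(n+n'))$ operations, one finds at most $5(n+\alpha)$ columns which, with high probability, determine $U$.*

*Proof.* Sample $Y$ as in Lemma 3.4. In each fibre of size greater than $s$, keep only a column basis of $Y$. The columns kept determine the Krylov space, since a relation between columns of $Y$ in one fibre holds for all its elements. Algorithm 1 then returns at most $sd\le5(n+\alpha)$ columns. ∎

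## 4 Trees for specific classes of orders

### 4.1 When the order refines the degree

**Proposition 4.1.** *Let $\prec$ refine the total degree. Let $H$ be a lower set of size $O(D)$ containing all standard monomials whose degree is at most the largest degree in $H$. If $H$ has at most $\eta$ elements in each degree, then the balanced tree on $H$ is a $\tau$-tree with $\tau\in O(\eta\log(2D))$.*

*Proof.* Take $I=\{1,\dots,r\}$ at every node. If $\mu_c$ has degree $d$, then (1) counts standard monomials of degree $d$ or $d+1$. There are at most $\eta+r\eta$ of them.

It remains to cover $H$ by lines. At most $r\eta$ of its elements have degree less than $r$. An element of degree in $[2^jr,2^{j+1}r)$ has some exponent at least $2^j$. The line in that direction therefore passes through an element of $H$ whose degree is a multiple of $2^j$ less than $2^{j+1}r$. There are at most $2r\eta$ such elements, hence at most $2r^2\eta$ such lines for each $j$. ∎

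### 4.2 When the order is fixed

By Robbiano's theorem [24], there are real linear forms $w_1,\dots,w_r$ on exponent vectors such that $\prec$ compares the tuples $(w_1(\mu),\dots,w_r(\mu))$ lexicographically. The *level* of $x_i$ is the least $k$ with $w_k(x_i)\ne0$; this weight is then positive. Let $k^*$ be the largest level, and let $I_k$ index the variables of level at least $k$.

For $k\le k^*$ and $0\le\beta\le\infty$, let $\Sigma(k,\beta)$ be the set of monomials of $R^m$ that involve only variables in $I_k$ and have $w_k\le\beta$. It is an initial segment for $\prec$.

**Proposition 4.2.** *Fix $\prec$. Let $H$ be a lower set of size $O(D)$ with $S\cap\Sigma(k,\beta)\subseteq H\subseteq\Sigma(k,\beta)$. Then $H$ is complete, and one can construct, without knowing $S$, a $\tau$-tree on $H$ of depth $O(\log D)$ with $\tau\in\Theta(t)$.*

*Proof.* Completeness holds because $\Sigma(k,\beta)$ is an initial segment. Take $L$ and $T$ from Lemma 2.1 with $N=\max(|H|,D)$. The lemma then applies to both $H$ and $S$, and $T\in\Theta(t)$.

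*Blocks.* An *$l$-block* is the set of all monomials of $R^m$ with prescribed values of $w_1,\dots,w_{l-1}$. It is an interval for $\prec$, and it is stable under the variables in $I_l$. Call it *shallow* if these values satisfy $w_j\le\gamma_jL$ for all $j<l$. We choose the positive constants $\gamma_1,\gamma_2,\dots$ successively so that, in every shallow $l$-block:

- (a) the variables outside $I_l$ have exponents in $O(L)$;
- (b) a monomial with $w_l>\gamma_lL$ has exponent at least $L$ in some variable of level $l$.

Property (a) is empty for $l=1$. If it holds for $l$, then $w_l(\mu)$ is a positive combination of the exponents of level $l$, plus a term of absolute value $O(L)$. So (b) holds for large enough $\gamma_l$. Moreover, $w_l(\mu)\le\gamma_lL$ bounds the exponents of level $l$ by $O(L)$, which gives (a) for $l+1$.

For $l<k^*$, call a monomial of a shallow $l$-block *high* if $w_l>\gamma_lL$, and *low* otherwise. For $l=k^*$, call every monomial high.

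*Lines.* For $l\le k^*$, the elements of $H\cup S$ in shallow $l$-blocks lie on $O(T)$ lines with directions in $I_l$. Indeed, Lemma 2.1 handles those with an exponent at least $L$ in a variable of $I_l$. By (a), the others have all exponents in $O(L)$, so they lie on $O(mL^{r-1})$ lines in any one direction.

Furthermore, the high standard monomials of such a block lie on $O(T)$ lines whose directions have level exactly $l$. For $l<k^*$ this follows from (b) and Lemma 2.1. For $l=k^*$ it is the previous assertion.

*Defects.* Let $\mathcal B$ be a shallow $l$-block. Let $S'$ be an initial part of $S\cap\mathcal B$ which is empty or contains all its low elements. Let $V$ be spanned by the images of $S'$ and of all standard monomials in earlier $l$-blocks. We claim that $\operatorname{def}_{\Delta_i}(V)\in O(T)$ for $i\in I_l$.

The images of the earlier blocks span a $\Delta_i$-invariant space, which settles the case $S'=\emptyset$. Otherwise, let $\theta$ be the maximum of $w_l$ on $S'$. The defect is at most the number of $\nu\in(S\cap\mathcal B)\setminus S'$ with $\theta\le w_l(\nu)\le\theta+w_l(x_i)$. These monomials are high. A line whose direction has level $l$ meets this range of weights in $O(1)$ monomials, which proves the claim.

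*The tree.* An *$l$-piece* is a nonempty subset of $H$, contained in one shallow $l$-block, of one of two kinds:

- a single high monomial;
- the set of all low monomials of $H$ in the block, provided it includes all low standard monomials of the block.

Pieces are intervals of $H$. By completeness, the spaces $V_c$ at both ends of an $l$-piece have the form considered in the claim. Hence any interval which is a union of $l$-pieces is $O(T)$-structured for $I_l$.

The low monomials of a shallow $l$-block form a union of shallow $(l+1)$-blocks. So an $l$-piece of the second kind is a union of $(l+1)$-pieces.

Finally, $\Sigma(k,\beta)$ lies in the first $k$-block, which is shallow. If $k=k^*$ or $\beta\ge\gamma_kL$, then $H$ is a union of $k$-pieces. Otherwise $\Sigma(k,\beta)$ is a union of shallow $(k+1)$-blocks, and $H$ is a union of $(k+1)$-pieces. Build a balanced binary tree on these pieces, and expand each piece of the second kind in the same way. The depth is at most $r\lceil\log_2|H|\rceil$. ∎

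### 4.3 When the order is part of the input

Let $m=1$, and number the variables so that $x_1\prec\dots\prec x_r$. Following [1], we use the set $H^\times$ of monomials with at most $D+1$ divisors. It is a lower set of size $N\in\tilde O(D)$, and it contains $S$ and its corners.

**Proposition 4.3.** *One can construct a $\tau$-tree on $H^\times$ of depth $O(\log D)$, with $\tau\in O(N^{1-1/r})$ if $r\le3$, and $\tau\in O(N^{1-1/(2r)})$ in general. The constants do not depend on $\prec$.*

*Proof.* Take $L$ and $T$ from Lemma 2.1, and let $\tau_0\ge(r+1)T$. Call a cut $c$ *$k$-good* if $c=0$, or if at most $\tau_0$ elements $\nu\in H^\times$ satisfy $\mu_c\prec\nu\preceq x_k\mu_c$. It is then $i$-good for all $i\le k$, and (1) bounds the corresponding defects by $\tau_0$. For $k=1$ these elements form an antichain, so every cut is 1-good.

A *$k$-zone* is an interval between consecutive $k$-good cuts; we regard $H^\times$ as the only $(r+1)$-zone. Subdivide each $(k+1)$-zone into its $k$-zones by a balanced tree, with $I=\{1,\dots,k\}$. It remains to cover each $(k+1)$-zone by few lines with directions at most $k$. For $k=r$, Lemma 2.1 does this.

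Let $k<r$. Suppose that $\mu$ and $x_j\mu$ lie in the same $(k+1)$-zone, with $j>k$. The cut after $\mu$ is not $(k+1)$-good, so more than $\tau_0$ elements $\nu\in H^\times$ satisfy $\mu\prec\nu\preceq x_j\mu$. Therefore
$$\text{a line in direction }j>k\text{ meets a }(k+1)\text{-zone in at most }N/\tau_0+1\text{ monomials.}\tag{3}$$
Starting from the cover of Lemma 2.1, use one line in direction 1 for each of these monomials. This gives $O(T(N/\tau_0+1))$ lines. The choice $\tau_0\in\Theta(\sqrt{NT})$ proves the general bound.

For $r\le3$, take $\tau_0=2r^2T$. The case $r=1$ is already settled. We claim that every cut $c$ with $\mu_c\succeq x_r^L$ is $r$-good.

Let $\nu=x_1^{d_1}\cdots x_r^{d_r}\in H^\times$ satisfy $\mu_c\prec\nu\preceq x_r\mu_c$. Some index $i$ satisfies $x_i^{rd_i}\succeq\nu\succ x_r^L$. Let $e\ge2$ be the least integer with $x_i^e\succ x_r$; it depends only on $i$. From $x_i^{(e-1)L}\preceq x_r^L$ we get $d_i\ge eL/(2r)$. Hence $\nu/x_i^{ej}\in H^\times$ for $0\le j\le L/(2r)$. For a given $i$, distinct pairs $(\nu,j)$ give distinct monomials, because $x_i^e\nu\succ x_r\mu_c$ for every such $\nu$. So each $i$ accounts for at most $2rN/L\le2rT$ monomials $\nu$, which proves the claim.

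By the claim, all elements of an $r$-zone, except possibly its last, have $x_r$-exponent less than $L$. As in Lemma 2.1, the zone then lies on $O(T)$ lines with directions less than $r$. This settles $r=2$.

For $r=3$, we must still cover a 2-zone $J=(a,b]$ by lines in direction 1. For each such line meeting $J$, consider its least element $\mu$ in $J$.

- If $x_1\mid\mu$, then $\mu_a\prec\mu\preceq x_1\mu_a$. This leaves at most $\tau_0$ possibilities.
- Otherwise $\mu=x_2^jx_3^l$, where $l<L$ with at most one exception. By (3), each $l$ allows at most $N/\tau_0+1\le L+1$ values of $j$.

The total is $O(L^2)=O(T)$. ∎

## 5 Relations at arbitrary points

Let $H$ be a complete lower set of size $N\in\tilde O(D)$, with a $\tau$-tree of depth $O(\log D)$. Algorithm 2 visits the tree from left to right. When it reaches $J=(a,b]$, the pivot set $P_a$ defining $E_J$ is the union of the sets returned at the earlier leaves.

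For $J=J_1\cup J_2$, it uses the block elimination formula
$$M^{-1}=\begin{bmatrix}\mathrm{Id}&-C_1[P_2]\\0&\mathrm{Id}\end{bmatrix}\begin{bmatrix}\mathrm{Id}&0\\0&M_2^{-1}\end{bmatrix}\begin{bmatrix}\mathrm{Id}&0\\-E_J[S_2,P_1]&\mathrm{Id}\end{bmatrix}\begin{bmatrix}M_1^{-1}&0\\0&\mathrm{Id}\end{bmatrix},\tag{4}$$
in which the subscripts 1 and 2 refer to the outputs of the two recursive calls.

> **Algorithm 2: Eliminate**
>
> *Input:* a node $J$, a set $Q$ that determines $U_J$, and a program for $E_J[Q]$.
>
> *Output:* the set $S_J=S\cap J$; a pivot set $P\subseteq Q$ of $U_J$; programs for $M^{-1}$ and $C=M^{-1}E_J[S_J,Q]$, where $M=E_J[S_J,P]$.
>
> 1. If $J$ is a leaf, write out $E_J[Q]$, compute the output by Gaussian elimination, and return it.
> 2. Draw $\lambda_i\in\Omega$ for $i$ in the set $I$ of the node, and put $\Delta=\sum_{i\in I}\lambda_i\Delta_i$.
> 3. *(Select columns.)* By Corollary 3.6, find $Q'\subseteq Q$ of size $O(|J|)$ that determines $U_J$.
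> 4. *(Compress the residual.)* Apply Proposition 3.3 to $E_J^{(i)}[Q']$ and $\Delta_i$ for each $i\in I$. This gives a program for $E_J[Q']$, used in Steps 5 to 7.
> 5. $(S_1,P_1,M_1^{-1},C_1)\leftarrow$ Eliminate$(J_1,\ Q',\ E_J[J_1,Q'])$.
> 6. $(S_2,P_2,M_2^{-1},C_2)\leftarrow$ Eliminate$(J_2,\ Q',\ E_J[J_2,Q']-E_J[J_2,P_1]\,C_1)$.
> 7. Put $S_J=S_1\cup S_2$ and $P=P_1\cup P_2$, and form the program (4) for $M^{-1}$.
> 8. *(Compress the extension matrix.)* With $K=K_{\Delta_P}$, apply Proposition 3.3 to $KM^{-1}E_J[S_J,Q]$ and $\Delta$. Compose with $K^{-1}$ to get a program for $C$.
> 9. Return $(S_J,P,M^{-1},C)$.

**Proposition 5.1.** *A program for $E_H$ of cost $O(\Gamma(N+D))$ can be built deterministically within that bound. Called on the root with this program and all $D$ columns, Algorithm 2 is correct with high probability and uses $\tilde O(\tau^{\omega-1}D)$ operations. Its program for $M^{-1}$ has cost $\tilde O(\tau^{\omega-1}D)$.*

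*Proof.* The rows of $E_H$ are the vectors $\varphi(\mu)$. If the root is a leaf, we write them out. Otherwise $E_H^{(i)}-ZE_H^{(i)}\Delta_i$ is zero except in the at most $\tau$ rows that start a run. Each of these is computed in $\tilde O(D)$ operations by repeated squaring, and Proposition 3.2 applies.

*Correctness.* At Step 2, the assumption of Lemma 2.3 fails with probability at most $D^2/|\Omega|$. Suppose that it holds. Part (2) of that lemma justifies Step 3, and part (1) justifies Step 4.

Write $J_1=(a,c]$ and $J_2=(c,b]$. Since $V_c=V_a\oplus U_{J_1}$, the union of $P_a$ and the set $P_1$ of Step 5 is a pivot set of $V_c$. If $\widehat C_1$ is the extension matrix of $U_{J_1}$ on all $D$ columns, the associated projection is
$$\pi_c(v)=\pi_a(v)-\pi_a(v)[P_1]\,\widehat C_1.$$
So the matrix passed at Step 6 is $E_{J_2}[Q']$. Both $U_{J_1}$ and $U_{J_2}$ lie in $U_J$, so $Q'$ determines them, and both recursive calls are valid.

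The matrix $M$ has leading block $M_1$, upper right block $M_1C_1[P_2]$, and Schur complement $M_2$. It is therefore invertible, with inverse (4), and $P$ is a pivot set of $U_J$. For Step 8, part (3) of Lemma 2.3 shows that $K$ is defined. Moreover,
$$KC-ZKC\Delta_Q=(K-ZK\Delta_P)\,C+ZK\,(\Delta_PC-C\Delta_Q)$$
has rank at most $2\alpha$. A union bound over the nodes completes the proof of correctness.

*Cost.* The returned program for $C$ has cost $O(\Gamma(|Q|))$. Internal nodes have more than $\tau$ elements, so $|Q'|\in O(|J|)$. The programs passed at Steps 5 and 6 use only the program of Step 4 and the program for $C_1$. Their cost is thus $O(\Gamma(|J|))$, with a constant independent of the depth of $J$.

Let $\gamma(J)$ be the cost of the program for $M^{-1}$. Each of $M_1^{-1}$ and $M_2^{-1}$ occurs once in (4), so
$$\gamma(J)\le\gamma(J_1)+\gamma(J_2)+O(\Gamma(|J|)).$$
Nodes of equal depth are disjoint, and leaves can be charged to their parents. Hence $\gamma(J)\in O(\Gamma(|J|)\log D)$.

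Outside its recursive calls, a node $J$ with parent $J'$ uses $O(\Gamma(|J'|)+\gamma(J))$ operations. For the root, replace $|J'|$ by $N+D$. The sum over the tree is $O(\Gamma(N+D)\log^2D)$. ∎

It remains to find $H$ and to certify the result. For a monomial $\mu$ of $R^m$, let $\sqrt\mu$ be obtained by halving all its exponents and rounding down. We use the notation of Section 4.2; for a degree order, $w_1$ is the degree and $k^*=1$.

> **Algorithm 3: RelationsAtPoints**
>
> *Input:* points $\xi_1,\dots,\xi_D$ and a nonzero matrix $F\in\mathbb K^{m\times D}$.
>
> *Output:* the reduced $\prec$-Gröbner basis of $\mathcal R$, or "fail".
>
> 1. $S'\leftarrow\{e_j:j\text{ is in the row rank profile of }F\}$.
> 2. For each level $k$ of a variable, in decreasing order:
>    - $\beta\leftarrow\frac12\min w_k(x_i)$, over the variables of level $k$.
>    - While $\beta<D\max w_k(x_i)$, over the same variables:
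>      - $\beta\leftarrow2\beta$ and $H\leftarrow\{\mu\in\Sigma(k,\beta):\sqrt\mu\in S'\}$;
>      - $S'\leftarrow$ the set of monomials returned by Eliminate on $H$.
> 3. $H\leftarrow$ the union of $S'$ and its corners.
> 4. $(S',P,M^{-1},C)\leftarrow$ the output of Eliminate on $H$.
> 5. For each corner $\mu$ of $S'$, put $g_\mu=\mu-\sum_{\nu\in S'}c_\nu\nu$, where $(c_\nu)=\varphi(\mu)[P]\,M^{-1}$.
> 6. Check that $S'$ is a lower set of size $\dim\varphi(R^m)$ with its corners in $H$, that each $g_\mu$ has leading monomial $\mu$, and that $\varphi(g_\mu)=0$. If so, return the $g_\mu$.

The algorithm returns "fail" if a check fails, if a step cannot be carried out, or if it exceeds the cost bound established below. For $F=0$ the basis is $e_1,\dots,e_m$.

*Proof of Theorems 1.1, 1.2 and 1.3.* We first show that any returned basis is correct. If the checks pass, every monomial outside $S'$ is the leading monomial of a relation. Thus $S\subseteq S'$, and the cardinalities give $S=S'$. The $g_\mu$ then form the reduced basis.

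The checks are deterministic. The values $\varphi(g_\mu)$ are obtained from the deterministic program for $E_H$. By the Chinese remainder theorem, $\dim\varphi(R^m)$ is the sum, over the distinct points $\xi$, of the rank of the columns $f_q$ with $\xi_q=\xi$. This sum, like Step 1, costs $\tilde O(m^{\omega-1}D)$.

Now assume that all calls to Algorithm 2 are correct, which holds with high probability. We claim that Step 2 maintains
$$S'=S\cap\Sigma(k,\beta).$$
For the initial $\beta$, the set $\Sigma(k,\beta)$ consists of the monomials involving only variables of level greater than $k$. Its standard monomials were found at Step 1 or at the previous level, since standard monomials have degree less than $D$.

When $\beta$ is doubled, a standard monomial $\mu\in\Sigma(k,\beta)$ satisfies $\sqrt\mu\in S\cap\Sigma(k,\beta/2)$. Therefore $H$ is a lower set of size at most $2^rD$ with $S\cap\Sigma(k,\beta)\subseteq H\subseteq\Sigma(k,\beta)$, and Algorithm 2 returns $S\cap\Sigma(k,\beta)$. This proves the claim. After $O(\log D)$ rounds we have $S'=S$, and Step 5 gives the reduced basis. The corners form an antichain of $H$, so there are at most $\tau$ of them, and Steps 5 and 6 need $O(1)$ program calls.

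For Theorem 1.1, Proposition 4.2 supplies trees with $\tau\in\Theta(t)$; at Step 4 we apply it with $k=1$ and $\beta=\infty$. Proposition 5.1 then gives the cost. The preimage of $v\in\varphi(R^m)$ has coefficient vector $v[P]M^{-1}$. Computing $t$ preimages, and checking them with the program for $E_H$, takes $O(1)$ further calls.

For Theorem 1.2, every set $H$ built above has $O(m+h)$ elements in each degree. We read $\eta$ off $H$ and apply Proposition 4.1, which gives $\tau\in\tilde O(m+h)$.

For Theorem 1.3, replace Steps 1 to 3 by $H\leftarrow H^\times$ and apply Proposition 4.3.

In each case, a large enough $\Omega$ makes the probability of failure at most $1/2$. Repeating until success gives the stated expected costs. ∎

## References

[1] E. Babson, S. Onn, R. Thomas. The Hilbert zonotope and a polynomial time algorithm for universal Gröbner bases. *Adv. Appl. Math.* 30, 2003.

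[2] B. Beckermann, G. Labahn. A uniform approach for the fast computation of matrix-type Padé approximants. *SIAM J. Matrix Anal. Appl.* 15, 1994.

[3] D. Berman. The number of generators of a colength $N$ ideal in a power series ring. *J. Algebra* 73, 1981.

[4] J. Berthomieu, V. Neiger, M. Safey El Din. Faster change of order algorithm for Gröbner bases under shape and stability assumptions. *ISSAC*, 2022.

[5] R. Bitmead, B. Anderson. Asymptotically fast solution of Toeplitz and related systems of linear equations. *Linear Algebra Appl.* 34, 1980.

[6] A. Bostan, C.-P. Jeannerod, C. Mouilleron, É. Schost. On matrices with displacement structure: generalized operators and faster algorithms. *SIAM J. Matrix Anal. Appl.* 38, 2017. arXiv:1703.03734.

[7] A. Bostan, C.-P. Jeannerod, É. Schost. Solving structured linear systems with large displacement rank. *Theoret. Comput. Sci.* 407, 2008.

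[8] A. Bostan, G. Lecerf, É. Schost. Tellegen's principle into practice. *ISSAC*, 2003.

[9] P. Brunovský. A classification of linear controllable systems. *Kybernetika* 6, 1970.

[10] M. Chowdhury, C.-P. Jeannerod, V. Neiger, É. Schost, G. Villard. Faster algorithms for multivariate interpolation with multiplicities and simultaneous polynomial approximations. *IEEE Trans. Inform. Theory* 61, 2015.

[11] J. van der Hoeven, G. Lecerf. Fast amortized multi-point evaluation. *J. Complexity* 67, 2021.

[12] C.-P. Jeannerod, V. Neiger, É. Schost, G. Villard. Fast computation of minimal interpolation bases in Popov form for arbitrary shifts. *ISSAC*, 2016.

[13] C.-P. Jeannerod, V. Neiger, É. Schost, G. Villard. Computing minimal interpolation bases. *J. Symbolic Comput.* 83, 2017.

[14] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[15] W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoret. Comput. Sci.* 36, 1985.

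[16] M. G. Marinari, H. M. Möller, T. Mora. Gröbner bases of ideals defined by functionals with an application to ideals of projective points. *Appl. Algebra Engrg. Comm. Comput.* 4, 1993.

[17] C. K. Mohapatra. Near-quadratic time multivariate polynomial interpolation. arXiv:2610.30907, 2026.

[18] H. M. Möller, B. Buchberger. The construction of multivariate polynomials with preassigned zeros. *EUROCAM*, 1982.

[19] M. Morf. Doubling algorithms for Toeplitz and related equations. *ICASSP*, 1980.

[20] S. Naldi, V. Neiger. A divide-and-conquer algorithm for computing Gröbner bases of syzygies in finite dimension. *ISSAC*, 2020.

[21] V. Neiger, J. Rosenkilde, G. Solomatov. Generic bivariate multi-point evaluation, interpolation and modular composition with precomputation. *ISSAC*, 2020.

[22] V. Neiger, É. Schost. Computing syzygies in finite dimension using fast linear algebra. *J. Complexity* 60, 2020. arXiv:1912.01848.

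[23] V. Neiger, T. X. Vu. Computing canonical bases of modules of univariate relations. *ISSAC*, 2017. arXiv:1705.10649.

[24] L. Robbiano. Term orderings on the polynomial ring. *EUROCAL*, 1985.

[25] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27, 1980.
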